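# A Least Action Principle for Accelerated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's accelerated flow is a stationary point of the action of the Bregman Lagrangian, but Zhang, Orvieto and Daneshmand showed that it need not be a minimizer. They left open whether a different action could reconcile acceleration with minimality. We construct such an action, in both continuous and discrete time. It is strictly convex for every smooth convex objective and on intervals of any length. Its discrete Euler–Lagrange equations form an explicit symplectic algorithm that uses one gradient per step and attains Nesterov's rates. The construction uses a second-order Lagrangian and exponentially growing weights. We prove lower bounds showing that both features are needed. For explicit variational methods of bounded order with polynomially bounded weights and step sizes, least action forces an error $\Omega(1/\log^2N)$ after $N$ gradients, while acceleration forces Morse index $\Omega(N/\log N)$.

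## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{P}$$
where $f$ is convex, has a $\beta$-Lipschitz gradient, and attains its minimum $f^*$ at a point $x^*$. We write $\mu\ge0$ for a strong convexity constant of $f$.

**Nesterov's acceleration.** The method of Nesterov (1983) is
$$y_k=x_k+m_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\eta\nabla f(y_k).\tag{AGD}$$
Its error is $O(k^{-2})$ for $m_k=\frac{k-1}{k+2}$. If $\mu>0$, a constant momentum gives the rate $(1-\sqrt{\mu/\beta})^k$. These rates have the optimal order (Nemirovski and Yudin, 1983).

**ODE models and their action.** Su et al. (2016) identified the small-step limit of AGD as
$$\ddot X+\gamma(t)\dot X+\nabla f(X)=0,\qquad \gamma(t)=3/t.\tag{AGD-ODE}$$
This is the Euler–Lagrange equation of $t^3(\frac12\|\dot X\|^2-f(X))$, a Euclidean instance of the Bregman Lagrangian of Wibisono et al. (2016). It suggested that accelerated paths solve an optimization problem over curves (Jordan, 2018).

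**Stationary but not minimal.** Zhang, Orvieto and Daneshmand (2021) showed that, on quadratics, Nesterov's path is a saddle point of this action over long intervals. With constant damping, it minimizes over all intervals only when the damping is too strong to accelerate. Morteza and Wright (2026) proved that, among the objectives $\|x\|^p/p$ with $p\ge2$, even eventual local minimality holds only for $p=4$. Zhang et al. traced the failure to oscillation. They proposed to look for other Lagrangians, and in particular to convexify the action through a higher-order equation. We address this question:

*Is there a convex action, of the form kinetic energy minus potential energy, whose Euler–Lagrange equations accelerate?*

The restriction on the form matters, since any equation minimizes its own squared residual. We require a quadratic kinetic energy, and we let $f$ enter only through its values. The Euler–Lagrange equations then involve only gradients.

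**Symplectic optimization.** A related program seeks accelerated algorithms that are variational, and hence symplectic, in discrete time (Betancourt et al., 2018; França et al., 2021). The standard discrete action yields the heavy-ball method. That method misses Nesterov's worst-case rates, with constant parameters (Goujaud et al., 2023) and with predetermined schedules (Ma and Zhang, 2026). Variational derivations of Nesterov's method add an external force (Campos et al., 2021; Maskan et al., 2023). The accelerated scheme of Shi et al. (2019) applies the symplectic Euler rule to an equation with Hessian damping. We know of no published explicit method that is the unforced Euler–Lagrange equation of an action and attains Nesterov's rates on all smooth convex functions.

**Other minimum principles.** Gradient flow minimizes a functional built from $f$ and its convex conjugate (Brezis and Ekeland, 1976), and Tzen et al. (2023) extended this idea to mirror descent. Closest to our construction are two families of second-order functionals with exponential weights. Following De Giorgi, Liero and Stefanelli (2013) use a decaying weight and recover Newtonian dynamics as a limit of minimizers. Betti and Gori (2016, 2019) use growing weights to derive fourth-order learning equations. Neither line of work gives accelerated rates. We also borrow the idea of evaluating $f$ at a look-ahead point in continuous time (Muehlebach and Jordan, 2019; Alecsa et al., 2021).

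**Our contributions.**

1. In Sec. 3 we give a second-order Lagrangian on $\mathbb R^d$ with a strictly convex action. Every solution of its Euler–Lagrange equation is a global minimizer on every interval and converges at an accelerated rate.
2. In Sec. 4 we prove our main result. For a small constant $\theta$, the action
$$\sum_k\theta^{-k}\Big(\frac1{2\eta}\|x_{k+1}-y_k\|^2-f(y_k)\Big),\qquad y_k=x_k+m_k(x_k-x_{k-1}),$$
is strongly convex. Its minimizers are generated by an explicit symplectic algorithm with Nesterov's guarantees.
3. In Sec. 5 we bound the performance of explicit variational methods in terms of their Morse index and their weights. The bound allows arbitrary time-dependent kinetic energies and auxiliary variables, and our algorithm attains it. We also show that, for the standard first-order action, the speed-up over gradient descent is at most a constant times the Morse index plus one.

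## 2 Background on calculus of variations

**First variation and global minimality.** Let $J$ be a functional on curves or sequences, and let $D$ be the linear space of admissible displacements. The first variation is $\delta J[Y;h]=\frac{d}{d\epsilon}J[Y+\epsilon h]\big|_{\epsilon=0}$. We call $Y$ *stationary* if this vanishes for all $h\in D$. Put
$$\mathcal R[Y;h]=J[Y+h]-J[Y]-\delta J[Y;h].$$
If $\mathcal R[Y;h]>0$ for all $Y$ and all nonzero $h\in D$, then $J$ is strictly convex on each set $Y+D$. A stationary point is then the unique global minimizer in its set. We estimate $\mathcal R$ through
$$\tfrac\mu2\|h\|^2\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\tfrac\beta2\|h\|^2.\tag{1}$$

**Morse index.** For $d=1$ and $f(x)=\beta x^2/2$, the actions in this paper are quadratic forms. The *Morse index* $\iota$ is the largest dimension of a subspace of $D$ on which this form is negative definite. If stationary paths are local minimizers for this one objective, then $\iota=0$.

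**Symplectic maps.** A map $(q,\xi)\mapsto(q',\xi')$ is *symplectic* if it preserves $\sum_i d\xi_i\wedge dq_i$. This holds whenever $\xi'\cdot dq'-\xi\cdot dq$ is an exact differential (Marsden and West, 2001).

## 3 Analysis of a convex action in continuous time

We first explain the idea. For a Lagrangian equal to $e^{\alpha t}$ times a quadratic form with constant coefficients, the characteristic roots are symmetric about the line $\operatorname{Re}s=-\alpha/2$. Roots on this line produce conjugate points. In a scalar second-order equation, complex roots must lie on the line. In a fourth-order equation they can leave it, because a second pair serves as their mirror image. For large $\alpha$, the mirror pair is strongly damped.

For a constant $\alpha>0$ and a smooth damping $\gamma(t)\ge0$, we define
$$J[Y]=\int_{t_1}^{t_2}e^{\alpha t}\Big(\frac1{2\alpha^2}\|\ddot Y+\gamma\dot Y\|^2-f(\hat Y)\Big)dt,\qquad \hat Y=Y+\frac2\alpha\dot Y.\tag{2}$$
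Curves are of class $\mathcal C^2$, and displacements satisfy $h=\dot h=0$ at both ends. Replacing $(t,\gamma,f)$ by $(\alpha t,\gamma/\alpha,f/\alpha^2)$ reduces all proofs in this section to $\alpha=1$.

### 3.1 Euler–Lagrange equations and global minimality

Let $\alpha=1$, $a=-(\ddot X+\gamma\dot X)$ and $g=\nabla f(\hat X)$. Then
$$\delta J[X;h]=-\int_{t_1}^{t_2} e^t\big(\langle a,\ddot h+\gamma\dot h\rangle+\langle g,h+2\dot h\rangle\big)dt.$$
Define the distribution $u$ by $e^tu=e^t(\gamma a+2g)-(e^ta)'$. Integration by parts shows that $X$ is stationary exactly when $(e^tu)'=e^tg$. In that case $u$ and $a$ are $\mathcal C^1$. Setting $v=a-u$ and restoring $\alpha$, the Euler–Lagrange equation becomes
$$\ddot X+\gamma\dot X+u+v=0,\qquad \frac{\dot u}\alpha=g-u,\qquad \frac{\dot v}\alpha=g-\Big(1-\frac\gamma\alpha\Big)(u+v).\tag{3}$$
Putting $1/\alpha=0$ in (3) gives AGD-ODE.

**Theorem 1 (Global minimality of the flow).** *Let $\alpha>8\sqrt\beta$ and $0\le\gamma\le\alpha/4$. On every interval $[t_1,t_2]$, the action (2) is strictly convex among curves with prescribed end positions and velocities. Every solution of (3) is the unique global minimizer for its boundary data.*

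*Proof.* Let $\alpha=1$, and let $\|\cdot\|_w$ be the norm of $L^2(e^tdt)$. If $\phi$ vanishes at both ends, then $\langle\phi,\dot\phi\rangle_w=-\frac12\|\phi\|_w^2$. Taking $\phi=\dot h$ gives $\|\ddot h\|_w\ge\frac12\|\dot h\|_w$, so $\|\ddot h+\gamma\dot h\|_w\ge\frac14\|\dot h\|_w$. Taking $\phi=h$ gives $\|h+2\dot h\|_w^2=4\|\dot h\|_w^2-\|h\|_w^2$. By (1),
$$\mathcal R[Y;h]\ge\tfrac12\big(\tfrac1{16}-4\beta\big)\|\dot h\|_w^2,$$
which is positive for $h\ne0$. ∎

### 3.2 Accelerated rates for vanishing and constant damping

We measure the initial state by
$$\mathcal E_1=\Big[f(\hat X)-f^*+\|\dot X\|^2+\gamma^2\|X-x^*\|^2+\alpha^{-2}(\|u\|^2+\|v\|^2)\Big]_{t=t_1}.$$

**Theorem 2 (The minimizers accelerate).** *There is an absolute constant $C>8$ such that every solution of (3) satisfies the following for $t\ge t_1$.*

*(i) If $\gamma=3/t$ and $t_1\ge C/\alpha$, then $f(\hat X(t))-f^*\le C\mathcal E_1\,t_1^2/t^2$.*

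*(ii) If $\gamma=\sqrt\mu>0$ and $\alpha\ge C\sqrt\mu$, then $f(\hat X(t))-f^*\le C\mathcal E_1\,e^{-\sqrt\mu(t-t_1)/2}$.*

*Proof.* Take $\alpha=1$, $x^*=0$ and $f^*=0$. For large $C$, the damping $\gamma$ is below any prescribed absolute constant. All constants in $O(\cdot)$ below are absolute. Set
$$\tau=\frac{2\gamma}3,\qquad\chi=\frac{1-2\gamma}{1-2\tau},\qquad A=\chi(1-\gamma),\qquad B=2-\frac\chi{1-\gamma}.$$
Then $\chi,A,B=1+O(\gamma)$. Their derivatives are $O(\gamma^2)$, because $|\dot\gamma|\le\gamma^2$. Define
$$U=\dot X+\tau X-\frac v{1-\gamma},\qquad E=f(\hat X)+\frac A2\|U\|^2+\|u\|^2+\frac B2\|v\|^2.$$
With $\nu=\dot\tau+\tau^2/2$, equation (3) gives
$$\frac{d\hat X}{dt}=\chi U-\chi\tau\hat X-2u-Bv,\qquad \dot U=-\frac\tau2U+\nu X-\frac g{1-\gamma}+O(\gamma)v.$$
The products of $g$ with $U$, $u$ and $v$ cancel in $\dot E$. What remains is
$$\begin{aligned}\dot E={}&-\chi\tau\langle g,\hat X\rangle-\frac{A\tau}2\|U\|^2+A\nu\langle U,X\rangle\\&-2\|u\|^2-B(1-\gamma)\langle v,u+v\rangle+O(\gamma)\|U\|\|v\|+O(\gamma^2)E.\end{aligned}$$
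We have $\langle v,u+v\rangle\ge\frac12\|v\|^2-\frac12\|u\|^2$ and $O(\gamma)\|U\|\|v\|\le\frac16\|v\|^2+O(\gamma^2)E$. So the second line is at most $-\|u\|^2-\frac16\|v\|^2+O(\gamma^2)E$. By (1), $\langle g,\hat X\rangle\ge f(\hat X)+\frac\mu2\|\hat X\|^2$. Therefore
$$\dot E\le-\tau E+O(\gamma^2)E+A\nu\langle U,X\rangle-\frac{\chi\tau\mu}2\|\hat X\|^2.\tag{4}$$

In case (i), $\tau=2/t$ and $\nu=0$. Thus $\dot E\le(-2/t+O(t^{-2}))E$, which integrates to $E(t)=O(E(t_1)t_1^2/t^2)$.

In case (ii), $\nu=2\gamma^2/9$ and $\tau\mu/2=\gamma^3/3$. Substitute
$$(1-2\tau)X=\hat X-2U-\frac{2v}{1-\gamma}$$
into (4) and maximize over $\hat X$. The last two terms of (4) are then at most $\frac\gamma{27}\|U\|^2+O(\gamma^2)E$. Hence
$$\dot E\le-\big(\tfrac23-\tfrac2{27}-O(\gamma)\big)\gamma E\le-\tfrac\gamma2E.$$

In both cases we conclude from $f(\hat X)\le E$ and $E(t_1)=O(\mathcal E_1)$. ∎

**Remark on the time scale.** Theorems 1 and 2 hold together for $\alpha=C\sqrt\beta$. In the variables $(X,\dot X/\alpha,u/\alpha^2,v/\alpha^2)$, the vector field of (3) is then $O(\sqrt\beta)$-Lipschitz. So these rates do not come from speeding up the clock. The next section confirms this by counting gradients.

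## 4 Analysis of a convex action in discrete time

Throughout this section we assume
$$0<\theta\le\tfrac1{25},\qquad 0<\eta\beta\le1-10\theta,\qquad \tfrac12\le m_k\le1.\tag{5}$$
For example, one may take $\theta=1/25$ and $\eta=3/(5\beta)$. With $y_k=x_k+m_k(x_k-x_{k-1})$, define
$$J_{k_1,k_2}[x]=\sum_{k=k_1}^{k_2}L_k,\qquad L_k=\theta^{-k}\Big(\frac1{2\eta}\|x_{k+1}-y_k\|^2-f(y_k)\Big).\tag{6}$$
This is a function of $x_{k_1-1},\dots,x_{k_2+1}$.

### 4.1 The Euler–Lagrange equations are an explicit symplectic algorithm

Put $g_k=\nabla f(y_k)$, $p_k=g_k+(x_{k+1}-y_k)/\eta$ and $\hat h_k=h_k+m_k(h_k-h_{k-1})$. Then
$$\delta J_{k_1,k_2}[x;h]=\sum_{k=k_1}^{k_2}\theta^{-k}\big(\langle p_k-g_k,h_{k+1}\rangle-\langle p_k,\hat h_k\rangle\big).$$
For $k_1<k<k_2$, the coefficient of $h_k$ vanishes exactly when the second equation below holds:
$$\boxed{\begin{aligned}x_{k+1}&=y_k-\eta(g_k-p_k)&&(k\ge0),\\ m_{k+1}p_{k+1}&=\theta(1+m_k)p_k+\theta^2(g_{k-1}-p_{k-1})&&(k\ge1).\end{aligned}}\tag{7}$$
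We initialize with $x_{-1}=x_0$ and $p_0=p_1=0$. The latter choice makes the coefficients of $h_{-1}$ and $h_0$ in $\delta J_{0,k_2}$ vanish as well. Algorithm (7) uses one gradient per step and stores a fixed number of vectors. Setting $\theta=0$ in it gives AGD.

**Theorem 3 (Global minimality of the algorithm).** *Assume (5), and let $0\le k_1<k_2$.*

*(i) With $x_{k_2}$ and $x_{k_2+1}$ fixed, $J_{k_1,k_2}$ is strongly convex in the remaining variables.*

*(ii) The iterates of (7) are its unique global minimizer among sequences with the same first two and last two entries. For $k_1=0$, it suffices to fix the last two entries.*

*(iii) If $f\in\mathcal C^2$, each step of (7) is a symplectic map of $\mathbb R^{4d}$ in the canonical coordinates of (6).*

*Proof.* Let $h_{k_2}=h_{k_2+1}=0$. For $i\in\{-1,0,1\}$ put
$$n_i^2=\sum_{k=k_1}^{k_2}\theta^{-k}\|h_{k+i}\|^2,\qquad \hat n^2=\sum_{k=k_1}^{k_2}\theta^{-k}\|\hat h_k\|^2.$$
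Shifting the index gives $n_1\le\sqrt\theta\,n_0$ and $n_0\le\sqrt\theta\,n_{-1}$. Since $h_{k-1}=(1+1/m_k)h_k-\hat h_k/m_k$,
$$n_{-1}\le3n_0+2\hat n\le\tfrac35n_{-1}+2\hat n.$$
Thus $n_{-1}\le5\hat n$ and $n_1\le5\theta\hat n$. By (1) and (5), every sequence $x$ satisfies
$$\mathcal R[x;h]\ge\frac{(\hat n-n_1)^2}{2\eta}-\frac\beta2\hat n^2\ge\frac{(1-5\theta)^2-(1-10\theta)}{2\eta}\,\hat n^2\ge\frac{\theta^2}{2\eta}\,n_{-1}^2.$$
This proves (i). Part (ii) follows from the stationarity shown above.

For (iii), attach to the positions $(x_{k-1},x_k)$ the momenta
$$\xi_k=-m_k\theta^{-k}p_k,\qquad\zeta_k=\xi_{k+1}+(1+m_k)\theta^{-k}p_k.$$
The second line of (7) says that $\zeta_{k+1}=\theta^{-k}(p_k-g_k)$. Together with the first line, these relations give $(x_k,x_{k+1},\xi_{k+1},\zeta_{k+1})$ explicitly from $(x_{k-1},x_k,\xi_k,\zeta_k)$. They also give
$$dL_k=(\xi_{k+1}\cdot dx_k+\zeta_{k+1}\cdot dx_{k+1})-(\xi_k\cdot dx_{k-1}+\zeta_k\cdot dx_k),$$
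so the step is symplectic. ∎

### 4.2 The algorithm attains Nesterov's rates

The term $p_k$ is small, but momentum accumulates it over many steps. The proof below cancels this accumulation by adding to Nesterov's energy the future effect of past gradients.

**Theorem 4 (Optimal rates under least action).** *Assume (5).*

*(i) If $m_k=\frac{k+3}{k+6}$, the iterates of (7) satisfy*
$$f(x_k)-f^*\le\frac1{(k+5)^2}\Big(25\,(f(x_0)-f^*)+\frac{2\|x_0-x^*\|^2}{(1-\theta)\eta}\Big).$$

*(ii) If $\mu>0$, $\tau=\min\{\frac13,\sqrt{(1-\theta)\mu\eta}\}$ and $m_k=\frac{1-\tau}{1+\tau}$, they satisfy*
$$f(x_k)-f^*\le(1-\tau)^k\Big(f(x_0)-f^*+\frac\mu2\|x_0-x^*\|^2\Big).$$

The schedule in (i) is the usual one, shifted by four indices.

*Proof.* Take $x^*=0$ and $f^*=0$. We use the following parameters, with $\tau_k$ defined for $k\ge-1$ and the others for $k\ge0$.

| Case | $\tau_k$ | $\rho_k$ | $r_k$ |
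|---|---|---|---|
| (i) | $2/(k+6)$ | $(k+5)/(k+6)$ | $\rho_k^2$ |
| (ii) | $\tau$ | $1-\tau$ | $1-\tau$ |

In both cases $m_k$ and $\rho_k$ are nondecreasing, $\rho_k\ge\frac23$, $r_k\ge\frac23$ and $1-\tau_k\le r_k$.

*Step 1: solving for $p_k$.* Let $P_k=\theta^{-k}p_k$. By (7),
$$m_{k+1}P_{k+1}-P_k=(m_kP_k-P_{k-1})+\theta^{-(k-1)}g_{k-1}.$$
Hence $m_kP_k-P_{k-1}=\sum_{j\le k-2}\theta^{-j}g_j$. Solving this recursion gives
$$p_k=\sum_{j=0}^k\pi_{kj}g_j,\qquad \pi_{kj}=\theta^{k-j}\sum_{l=j+2}^k\frac1{m_l\cdots m_k}.$$
In particular $\pi_{jj}=\pi_{j+1,j}=0$ and $0\le\pi_{kj}\le(2\theta)^{k-j}$.

*Step 2: the correction.* For $j\le k$ define
$$s_{kj}=\sum_{i\ge k}\frac{\pi_{ij}}{\rho_{k+1}\cdots\rho_i},\qquad e_k=\sum_{j<k}s_{kj}g_j,\qquad c_k=1-s_{kk},$$
where an empty product equals one. Summing geometric series yields
$$s_{jj}\le\frac{9\theta^2}{1-3\theta},\qquad s_{j+1,j}\le\frac{6\theta^2}{1-3\theta},\qquad s_{j+n,j}\le\frac{(2\theta)^n}{1-3\theta}\quad(n\ge2).\tag{8}$$
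So $1-\theta\le c_k\le1$. For fixed $n$, the term $\pi_{k+n,k}/(\rho_{k+1}\cdots\rho_{k+n})$ is nonincreasing in $k$. Therefore $c_k$ is nondecreasing. The identity $s_{kj}=\pi_{kj}+s_{k+1,j}/\rho_{k+1}$ gives
$$p_k+e_{k+1}/\rho_{k+1}=e_k+(1-c_k)g_k.\tag{9}$$

*Step 3: the energy.* Define
$$U_k=y_k-(1-\tau_k)x_k+\eta e_k,\qquad Z_k=x_k-(1-\tau_{k-1})x_{k-1}+\frac{\eta e_k}{\rho_k},$$
and let $E_k=f(x_k)+\|Z_k\|^2/(2\eta c_k)$. By (7) and (9), $Z_{k+1}=U_k-\eta c_kg_k$. Consequently
$$\langle g_k,U_k\rangle=\frac{\|U_k\|^2-\|Z_{k+1}\|^2}{2\eta c_k}+\frac{\eta c_k}2\|g_k\|^2.\tag{10}$$

Substituting the definition of $y_k$ gives $U_k=\rho_kZ_k$ in case (i). In case (ii) it gives $U_k=(1-\tau)Z_k+\tau^2y_k$, so $\|U_k\|^2\le(1-\tau)\|Z_k\|^2+\tau^3\|y_k\|^2$. In that case also $\tau^2\le\mu\eta c_k$. Both cases therefore satisfy
$$\frac{\|U_k\|^2}{2\eta c_k}\le r_k\frac{\|Z_k\|^2}{2\eta c_k}+\frac{\mu\tau_k}2\|y_k\|^2.\tag{11}$$

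Apply the lower bound in (1) at $y_k$, towards $x_k$ and towards $0$, with weights $1-\tau_k$ and $\tau_k$:
$$f(y_k)\le(1-\tau_k)f(x_k)+\langle g_k,U_k-\eta e_k\rangle-\frac{\mu\tau_k}2\|y_k\|^2.\tag{12}$$
The upper bound in (1), with $\eta\beta\le1-10\theta$, gives
$$f(x_{k+1})\le f(y_k)-\frac\eta2\|g_k\|^2+\frac\eta2\|p_k\|^2-5\theta\eta\|g_k-p_k\|^2.\tag{13}$$
Combining (10)–(13) with $c_k\le c_{k+1}\le1$, we obtain
$$E_{k+1}\le r_kE_k+\eta\Big(\tfrac12\|p_k\|^2-\langle g_k,e_k\rangle-5\theta\|g_k-p_k\|^2\Big).\tag{14}$$

*Step 4: summation.* Fix $N\ge1$. Let $A_k=(r_0\cdots r_k)^{-1}$ and $\|g\|_A^2=\sum_{k=0}^{N-1}A_k\|g_k\|^2$. Since $A_k/A_{k-1}\le\frac32<(\frac54)^2$, delaying a sequence by $n$ steps multiplies this norm by at most $(\frac54)^n$. Step 1 and (8) give
$$\|p\|_A\le\sum_{n\ge2}\big(\tfrac52\theta\big)^n\|g\|_A\le7\theta^2\|g\|_A,\qquad \|e\|_A\le\frac{(\frac{15}2+7)\theta^2}{1-3\theta}\|g\|_A\le17\theta^2\|g\|_A.$$
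Multiply (14) by $A_k$ and sum over $k<N$. For $\theta\le1/25$,
$$A_{N-1}E_N-E_0\le\eta\Big(\tfrac{49}2\theta^4+17\theta^2-5\theta(1-7\theta^2)^2\Big)\|g\|_A^2\le0.$$
Hence $f(x_N)\le r_0\cdots r_{N-1}E_0$. The product equals $25/(N+5)^2$ in case (i) and $(1-\tau)^N$ in case (ii). The stated bounds follow from $Z_0=\tau_{-1}x_0$ and $c_0\ge1-\theta$. ∎

## 5 Lower bounds for variational methods

The action (6) differs from Nesterov's action in its exponential weights and in its order. We now show why each change is needed.

### 5.1 A lemma on polynomials

On $f(x)=\lambda x^2/2$, the methods below multiply the initial point by a polynomial $P(\lambda)$ with $P(0)=1$. A bound on $P$ in a complex disc limits how quickly it can decay along the real axis.

**Lemma 5.** *Let $P$ be a real polynomial with $P(0)=1$. Suppose $|P(z)|\le e^M$ for complex $|z|\le\varrho$, where $M\ge1$. Then*
$$\max_{[\mu,\varrho]}|P|\ge e^{-3M\sqrt{\mu/\varrho}}\quad(0<\mu\le\varrho/9),\qquad\max_{0\le\lambda\le\varrho}\lambda P(\lambda)^2\ge\frac\varrho{67M^2}.$$

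*Proof.* This is the classical two-constants argument. Rescale so that $\varrho=1$. On the unit disc slit along $[\mu,1)$, the function
$$\phi(z)=\frac4\pi\operatorname{Re}\arctan\sqrt{\frac{\mu-z}{1-\mu z}}$$
is bounded and harmonic. Away from $z=1$, it has boundary value $0$ on the slit and $1$ on the circle. Let $\epsilon=\max_{[\mu,1]}|P|$. Since $\log|P|$ is subharmonic,
$$0=\log|P(0)|\le\phi(0)M+(1-\phi(0))\log\epsilon.$$
Here $\phi(0)\le\frac4\pi\sqrt\mu\le\frac12$, so $\log\epsilon\ge-3M\sqrt\mu$. For the second bound, take $\mu=1/(9M^2)$ and use $9e^2<67$. ∎

### 5.2 Exponential weights are necessary

Consider any action of the form
$$J[x]=\frac12\sum_{i,j=1}^nK_{ij}\langle x_i,x_j\rangle-\sum_{k=0}^{N-1}w_kf(y_k),\qquad y=Cx.\tag{15}$$
Here $K$ is real symmetric, $C$ is a real matrix with $C\mathbf 1=\mathbf 1$, and $w_k>0$. Write $W=\operatorname{diag}(w_k)$. Of the $n$ variables, $b$ are boundary variables, at which displacements must vanish. The others are free. A Lagrangian of bounded order, with a bounded number of auxiliary variables per step, has $b=O(1)$.

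An *explicit variational method* for (15) is a rule $x=\mathbf 1x_{\rm in}-Tg$, with a fixed real matrix $T$, that has two properties.

- The matrix $H=CT$ is strictly lower triangular. Thus $y_k=x_{\rm in}-\sum_{j<k}H_{kj}g_j$ and $g_k=\nabla f(y_k)$ can be computed in turn.
- The Euler–Lagrange equations $(Kx-C^\top Wg)_i=0$ hold at every free index $i$, identically in $x_{\rm in}$ and $g$.

The output may be any fixed combination $x_{\rm out}=x_{\rm in}-\sum_{j<N}H_{Nj}g_j$. We measure the step sizes and the weights by
$$S=\beta\max_{0\le j<k\le N}|H_{kj}|,\qquad \omega=\frac{\max_k w_k}{\min_k w_k},\qquad\Lambda=\log\big(3+NS\sqrt\omega\big).$$

**Theorem 6 (Morse index and weights limit the rate).** *Consider an explicit variational method whose action has Morse index $\iota$, and put $M=(3b+3\iota+1)\Lambda$. There is a $\beta$-smooth convex quadratic on $\mathbb R$ for which*
$$f(x_{\rm out})-f^*\ge\frac{\beta\,|x_{\rm in}-x^*|^2}{540\,M^2}.$$
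*If $0<\mu\le\beta/36$, there is also a $\mu$-strongly convex one for which*
$$|x_{\rm out}-x^*|\ge e^{-6M\sqrt{\mu/\beta}}\,|x_{\rm in}-x^*|.$$

*Proof.* We work in dimension one.

*Step 1: the method is a contraction up to low rank.* Take $f=\beta x^2/2$ in (15). There is a subspace $D_+\subset\mathbb R^n$ of codimension $b+\iota$ whose vectors vanish at the boundary indices and satisfy $J\ge0$. The space $V=\{g\in\mathbb R^N:Tg\in D_+\}$ has codimension $r\le b+\iota$.

For $g\in V$, put $x=-Tg$ and $y=-Hg$. Since $x$ vanishes at the boundary indices, the Euler–Lagrange identities give $x^\top Kx=y^\top Wg$. Therefore
$$0\le2J[x]=y^\top Wg-\beta\,y^\top Wy.$$
By Cauchy–Schwarz, $\beta\|W^{1/2}Hg\|\le\|W^{1/2}g\|$.

Let $A=\beta W^{1/2}HW^{-1/2}$, and let the $r$ columns of $G$ be an orthonormal basis of $(W^{1/2}V)^\perp$. We have shown that
$$A=B+AGG^\top,\qquad B=A(I-GG^\top),\qquad\|B\|\le1.$$
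Moreover, $\|A\|\le NS\sqrt\omega\le e^\Lambda-1$.

*Step 2: a resolvent bound.* We use a perturbation determinant, a standard tool for low-rank perturbations (see Nevanlinna, 2003). For $|z|\le\frac12$, the matrix $R=(I+zB)^{-1}$ has norm at most $2$. Suppose $r\ge1$, and put
$$\Phi(z)=I_r+zG^\top RAG.$$
Then $\|\Phi\|\le e^\Lambda$. Since $A$ is strictly lower triangular,
$$1=\det(I+zA)=\det(I+zB)\det\Phi(z).$$
So $\det\Phi$ has no zeros in this disc. The function $r\Lambda-\log|\det\Phi|$ is thus harmonic and nonnegative, with value $r\Lambda$ at the origin.

Harnack's inequality gives $|\det\Phi|\ge e^{-2r\Lambda}$ for $|z|\le\frac14$. On that disc,
$$\|\Phi^{-1}\|\le\|\Phi\|^{r-1}/|\det\Phi|\le e^{(3r-1)\Lambda}.$$
Woodbury's identity $(I+zA)^{-1}=R-zRAG\Phi^{-1}G^\top R$ now yields
$$\|(I+zA)^{-1}\|\le3e^{3r\Lambda}\qquad(|z|\le\tfrac14).$$
This bound also holds for $r=0$, where $A=B$.

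*Step 3: the output.* Run the method on $f=\lambda x^2/2$ from $x_{\rm in}=1$, and put $z=\lambda/\beta$. Then
$$y=W^{-1/2}(I+zA)^{-1}W^{1/2}\mathbf 1,\qquad x_{\rm out}=P(\lambda)=1-\lambda\sum_{j<N}H_{Nj}y_j,$$
and $P$ is a polynomial because $A$ is nilpotent. For complex $|\lambda|\le\beta/4$, Step 2 gives
$$|P(\lambda)|\le1+\tfrac34NS\sqrt\omega\,e^{3r\Lambda}\le e^M.$$
Both claims follow from Lemma 5 with $\varrho=\beta/4$. ∎

**Corollary 7 (The price of least action).** *Consider a family of explicit variational methods with $b=O(1)$ and $S\le N^{O(1)}$. Measure the worst-case error in units of $\beta\|x_{\rm in}-x^*\|^2$.*

*(i) If $\omega\le N^{O(1)}$ and $\iota=0$, the error is $\Omega(1/\log^2N)$.*

*(ii) If $\omega\le N^{O(1)}$ and the error is $O(N^{-2})$, then $\iota=\Omega(N/\log N)$.*

*(iii) If $\iota=0$ and the error is $O(N^{-2})$, then $\omega\ge e^{\Omega(N)}$.*

*Proof.* Here $\Lambda=O(\log N+\log\omega)$. Substitute this in Theorem 6. ∎

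**Sharpness.** Fix $\theta=1/25$ and $\eta=3/(5\beta)$. Algorithm (7), with output $x_N$, is an explicit variational method for $J_{0,N-1}$ with $b=2$ and $\iota=0$. The coefficient of $g_j$ in $x_{k+1}-x_k$ has modulus at most $\eta(1+\sum_i\pi_{ij})\le2\eta$. Hence $S\le2N$ and $\Lambda=\Theta(N)$. Theorem 4 then gives error $O(\Lambda^{-2})$ in the convex case, and an exponent of order $\Lambda\sqrt{\mu/\beta}$ in the strongly convex case. Both orders match Theorem 6.

### 5.3 The first-order action fails for all weights

Exponential weights alone do not suffice. For arbitrary $a_k,w_k>0$, consider the standard discrete action
$$J[x]=\sum_{k=0}^{N-1}\Big(\frac{a_k}2\|x_{k+1}-x_k\|^2-w_kf(x_k)\Big).$$
Started from rest, its Euler–Lagrange equations are the time-varying heavy-ball method
$$a_k(x_{k+1}-x_k)=a_{k-1}(x_k-x_{k-1})-w_k\nabla f(x_k),\qquad a_{-1}=0.\tag{16}$$
The next bound is in the spirit of the Markov inequality of Borwein (1985) for polynomials with few zeros in an interval.

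**Theorem 8 (The Morse index bounds the speed-up).** *Let $\iota$ be the Morse index of this action with $x_0$ and $x_N$ fixed. There is a $\beta$-smooth convex quadratic on $\mathbb R$ on which (16) satisfies*
$$f(x_N)-f^*\ge\frac{\beta\,|x_0-x^*|^2}{6700\,N(\iota+1)}.$$

*Proof.* On $f=\lambda x^2/2$ we have $x_N=P(\lambda)x_0$, where $P$ has degree $N$ and $P(0)=1$. Let $K$ be the matrix of the kinetic form on $(x_0,\dots,x_{N-1})$, with $x_N=0$. It is positive definite and tridiagonal, with nonzero off-diagonal entries. So the pencil $K-\lambda W$ has $N$ distinct positive eigenvalues.

Each eigenvector is a nonzero solution of (16) with $x_N=0$. These eigenvalues are therefore the roots of $P$. Fixing $x_0$ lowers the index by at most one, so at most $\ell=\iota+1\le N$ roots lie below $\beta$.

Write $P=P_1P_2$, where $P_1$ has exactly the roots below $\beta$ and $P_1(0)=P_2(0)=1$. Put $\varrho=\beta\ell/(2N)$. For $|z|\le\varrho$,
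$$e^{-\ell}\le\big(1-\tfrac\ell{2N}\big)^N\le|P_2(z)|\le\big(1+\tfrac\ell{2N}\big)^N\le e^{\ell/2}.$$

If $|P(\lambda)|>1$ for some $\lambda\in[\varrho/2,\varrho]$, that value of $\lambda$ proves the claim. Otherwise $|P_1|\le e^\ell$ on this interval. Bernstein's growth inequality states that a polynomial of degree at most $\ell$, bounded by $1$ on $[-1,1]$, is bounded at $\zeta\in\mathbb C$ by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^\ell$. The affine map from $[\varrho/2,\varrho]$ onto $[-1,1]$ sends our disc into $|\zeta|\le7$. Thus
$$|P(z)|\le(15e^{3/2})^\ell\le e^{5\ell}\qquad(|z|\le\varrho).$$
Lemma 5 with $M=5\ell$ completes the proof. ∎

For this action, minimality allows only the $1/N$ rate of gradient descent, and Nesterov's rate requires Morse index $\Omega(N)$.

## 6 Discussion of the main findings and open directions

The results can be summarized as follows.

1. Acceleration is compatible with global minimization of a convex action, and with an explicit symplectic update.
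2. Oscillation does not itself obstruct minimality. As $\theta\to0$, the minimizing iterates (7) converge on every finite horizon to those of AGD with the same momentum schedule.
3. The saddle point found by Zhang et al. reflects a general constraint. In the setting of Corollary 7, every accelerated method with polynomial weights has a nearly linear number of directions that decrease its action.

**What the principle explains.** The minimizers are deformations of AGD and AGD-ODE, which arise exactly only in the limits $\theta\to0$ and $\alpha\to\infty$. The momentum schedule is an input to our action, as the factor $t^3$ is an input to Nesterov's. Theorems 4 and 6 show that this choice gives the best order of error available under least action. They do not show that it is the only such choice.

**Scope of the lower bounds.** Theorem 6 concerns predetermined coefficients and positive weights, and it depends logarithmically on the step sizes. We do not know whether non-quadratic objectives can remove this last dependence.

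**Non-Euclidean geometry.** Our convexity proofs use a quadratic kinetic energy. Finding a convex action for accelerated mirror descent with a general Bregman divergence remains open.

## 7 Conclusion

Accelerated optimization admits a least action principle. A second-order Lagrangian with exponential weights gives a convex action, and its minimizers attain Nesterov's rates on every smooth convex objective. In discrete time they are computed with one gradient per step. The lower bounds explain why neither polynomial weights nor the standard first-order action could achieve this.
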